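# The Price of the Network in the Network Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network bandit problem, a player walks on a directed graph of $N$ arms for $T$ steps and pays for the edges it uses. Jones bounds the regret by about $8\sum_i \ln T/\Delta_i$ plus $\log T$ times the loss of one covering walk. We sharpen both terms with a single policy and a finite-time bound that is uniform over instances. The leading coefficient becomes the optimal Lai–Robbins constant. When the best arm is unique, the multiplier of the covering walk falls from $\log T$ to $O(\ln N/\ln\ln T)$, so it no longer grows with the horizon. With ties it is $O(\ln T/\ln\ln T)$. We prove matching lower bounds for both multipliers. We also obtain a horizon-free network term without the inertial play assumptions.

## 1 Preliminaries

A network bandit [1] consists of a known, strongly connected directed graph $G=(V,E)$ on $N\ge2$ arms, known edge costs $c(i,j)\in[0,1]$, and a horizon $T\ge3$. Arm $i$ has an unknown reward law $\nu_i$ on $[0,1]$ with mean $\bar X_i$. At each step the player follows an edge $(i,j)$ out of its current node, pays $c(i,j)$, and receives an independent draw from $\nu_j$.

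The *network regret* $\mathcal R(T)$ is the expected net reward of the best $T$-step walk from the player's initial node, minus that of the player. All our bounds hold for every initial node.

Until Section 5 we make the *inertial play assumptions* (IPA) of [1]: every node has a self-loop, and $c(i,j)\ge c(j,j)$ on every edge. Put $\mu_i=\bar X_i-c(i,i)$, $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. The *loss* of an edge is
$$\ell(i,j)=\mu^*-\bar X_j+c(i,j)\in[\Delta_j,2].$$
Let $\mathcal L(T)$ be the player's expected total loss. The oracle can walk to a best arm and stay there, so its loss lies in $[0,2N]$. Hence
$$\mathcal L(T)-2N\le\mathcal R(T)\le\mathcal L(T).\tag{1}$$

Fix a closed walk $\mathcal W$ of $L$ edges that visits every node. One traversal of $\mathcal W$ is a *lap*, and its loss is $\Gamma\le 2L$. Erasing cycles between consecutive first visits does not increase $\Gamma$, so one can always arrange $L\le N^2$.

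**Notation.** We write
$$S=\sum_{i:\Delta_i>0}\frac1{\Delta_i},\qquad K_i=\inf\{\mathrm{KL}(\nu_i,\nu'):\nu'\text{ is a law on }[0,1]\text{ with mean}>\bar X_i+\Delta_i\},$$
where $\inf\emptyset=\infty$. Pinsker's inequality gives $K_i\ge2\Delta_i^2$. Throughout, $O(\cdot)$ hides absolute constants only.

## 2 Overview

The main theorem of Jones [1, Theorem 1] states that the policy BatchUCB1 satisfies
$$\mathcal R(T)\le 8S\ln T+\Big(1+\frac{\pi^2}3\Big)\sum_i\Delta_i+\big(\lceil\log(T/L)\rceil+1\big)\Gamma',\tag{2}$$
where $\Gamma'\ge\Gamma$, with equality when self-loops are free. We ask what the best bound of this shape is. For a unique best arm and $L\le N^2$, Theorem 2 gives
$$\mathcal R(T)\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{K_i}\ln T+O\Big(\frac{S\ln T+\Gamma\ln N}{\ln\ln T}\Big).\tag{3}$$
The first coefficient is at most $S/2$. It is the Lai–Robbins constant in the form of Burnetas and Katehakis [2], which is asymptotically optimal even when movement is free.

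Theorem 1 shows that the multiplier $\ln N/\ln\ln T$ is optimal as well, even for a player that is allowed any fixed power of $\ln T$ in front of $S$. With ties, the optimal multiplier is of order $\ln T/\ln\ln T$. Theorem 3 removes IPA.

### 2.1 Earlier Work

Agrawal, Hegde and Teneketzis [3] attain the Lai–Robbins constant with $o(\ln T)$ switches, and Boone [4] proves first-order optimality in communicating Markov decision processes. Jin et al. attain the optimal constant with a bounded expected number of batches when $T$ is known [5], and with slightly more than $\ln\ln T$ batches when it is not [6]. These optimality statements fix the instance and let $T\to\infty$. Theorem 1 shows that a bounded number of laps cannot suffice uniformly over instances.

The closest finite-time results concern bandits on graphs. Srivastava, Reverdy and Leonard [7] obtain logarithmic regret with a number of transitions that is doubly logarithmic in $T$. For undirected graphs without costs, Zhang, Johansson and Li [8] prove the bound
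$$O\big(N\ln T/\Delta_{\min}+Np\,(\ln\ln T+\ln(1/\Delta_{\min}))\big),$$
where $p$ is the length of a longest simple path and $\Delta_{\min}$ is the smallest positive gap. In their setting, Corollary 1 has the optimal leading constant and no network term. Ortner [9] treats deterministic decision processes with a separate reward on each edge. His leading term is of order $|E|\ln T/\Delta$, where $\Delta$ is the gap between the two best cycles.

Hard limits on batches and switches are studied by Gao et al. [10] and by Simchi-Levi and Xu [11]. Our lower bound uses their idea of forcing activity in successive time windows. Its hierarchy of arms resembles the pyramid instances of Tao, Zhang and Zhou [12].

**Remarks.** Our absolute constants are large, and we have not optimized them. For $T<L^2$, the factor $\log(T/L)$ in (2) can be smaller than ours. The lower bounds concern a worst-case family of networks.

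## 3 Limits on Any Player

The network $G_{D,m}$ has a *corridor*, which is a directed path of $n=Dm$ nodes, and $D$ *branches*, each a directed path of $m$ nodes. The last corridor node points to the first node of every branch. The last node of every branch points to the first corridor node. All nodes have self-loops and all costs are zero.

Thus $N=2n$, IPA holds, and a shortest covering walk has $\Gamma\le L=D(n+m)\le2Dn$.

**Theorem 1.** *Let $T\ge N^3$, $\ln T\le\alpha\le D/1000$, $M\ge0$ and $\rho=\lceil8000\alpha^2\rceil$. Consider a policy on $G_{D,m}$, possibly randomized and dependent on $T$, and the guarantee*
$$\mathcal R(T)\le\alpha S+M\Gamma,\tag{4}$$
*where $\Gamma$ refers to a shortest covering walk.*

*(a) If (4) holds for all Bernoulli instances with a unique best arm, then $M\ge\frac1{100}\lfloor\ln m/\ln\rho\rfloor$.*

*(b) If (4) holds for all Bernoulli instances, then $M\ge\frac1{100}\lfloor\ln(T/N^3)/\ln\rho\rfloor$.*

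For example, take $D=m$ large and $T\ge N^4$. Let $\alpha\le N^{1/5}$ be at most a fixed power of $\ln T$. The two lower bounds are then of order $\ln N/\ln\ln T$ and $\ln T/\ln\ln T$.

The proof rests on a lemma that forces a constant fraction of a lap within a given time window.

**Lemma 1.** *Let $D\ge4$ and $0<\epsilon\le1/4$. Consider a Bernoulli instance with corridor means $0$ and largest mean $1/2$. Suppose each branch has $s$ marked arms with means in $[1/2-\epsilon,1/2]$. Suppose also that the policy has $\mathcal L(T)\le U$ whenever the mean of one marked arm is raised to $1/2+\epsilon$. Let $t<t'\le T$ be nonnegative integers with*
$$t\le\frac{Ds}{100\epsilon^2},\qquad t'-t\ge\frac{4U}\epsilon.$$
*Then, in the original instance, the expected loss of plays $t+1,\dots,t'$ is at least $Dn/8$.*

**Proof.** In branch $j$, choose the marked arm $i_j$ with the fewest expected plays up to time $t$, and call this expectation $p_j$. Then $\sum_jp_j\le t/s\le D/(100\epsilon^2)$.

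Let $\mathcal F_j$ be the event that branch $j$ is not played at times $t+1,\dots,t'$. When $i_j$ is raised, each of these plays loses at least $\epsilon$ on $\mathcal F_j$. So $\mathcal F_j$ has probability at most $1/4$ in the raised instance.

This probability is unchanged if $i_j$ is raised only during the first $t$ plays, because the two environments agree until branch $j$ is played after time $t$. By the chain rule, the divergence from the original law of the history to the law in this hybrid environment is at most
$$p_j\cdot2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le9\epsilon^2p_j.$$
The inequalities of Pinsker and Jensen now give, in the original instance,
$$\frac1D\sum_j\mathbb P(\mathcal F_j)\le\frac14+\sqrt{\frac9{200}}<\frac12.$$
So at least $D/2$ branches are played during the window, in expectation. Each change of branch crosses the whole corridor and loses $n/2$. The expected loss is therefore at least $(D/2-1)n/2\ge Dn/8$. ∎

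**Proof of Theorem 1.** In each part, let $J$ be the integer part in the claimed bound. Then $J\le\ln T\le\alpha$. We may assume $J\ge1$. Suppose for a contradiction that $M\le J/100$.

(a) Put $z=n/(100\alpha)$. For $1\le k\le J$, put
$$s_k=\rho^{J-k},\qquad\epsilon_k=s_k/z\le m/z\le1/10.$$
Give every branch $s_k$ arms of mean $1/2-\epsilon_k$, called *level $k$*. Give one further node of the first branch mean $1/2$, and give all other nodes mean $0$. There is room for this because $1+\sum_ks_k\le\rho^J\le m$.

This instance has $S\le JDz+2N$. Raising a level-$k$ arm to $1/2+\epsilon_k$ keeps the best arm unique. It also does not increase $S$, since the former best arm takes over the gap $\epsilon_k$ and all other gaps grow. By (1) and (4), the original instance and every raised instance satisfy
$$\mathcal L(T)\le\frac{JDn}{100}+4\alpha n+\frac{JDn}{50}+4n\le\frac{JDn}{10}=:U.$$

For $1\le k\le J+1$, let $u_k=Dz^2\rho^{k-J}/100$ and $t_k=\lfloor u_k\rfloor$. Then $t_{J+1}\le Dn^2\le T$. For $k\le J$ we have $u_k=Ds_k/(100\epsilon_k^2)\ge1$, and
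$$t_{k+1}-t_k\ge\frac{\rho u_k}2=\frac{\rho Dn}{20000\,\alpha\epsilon_k}\ge\frac{2\alpha Dn}{5\epsilon_k}\ge\frac{4U}{\epsilon_k}.$$
Apply Lemma 1 to each window $(t_k,t_{k+1}]$, marking level $k$. The windows are disjoint, so the original instance has $\mathcal L(T)\ge JDn/8>U$. This is a contradiction.

(b) Give all branch nodes mean $1/2$ and mark them all. Give corridor nodes mean $0$. Then $S=2n$, and (1) and (4) again give $\mathcal L(T)\le JDn/10$.

Put $\epsilon_k=\rho^{(1-k)/2}/D$, $u_k=n/(100\epsilon_k^2)$ and $t_k=\lfloor u_k\rfloor$. Then $t_{J+1}\le N^3\rho^J\le T$. If one marked arm is raised to $1/2+\epsilon_k$, then $S\le2n/\epsilon_k$, and so
$$\mathcal L(T)\le\frac{2\alpha n}{\epsilon_k}+\frac{\alpha Dn}{50}+4n\le\frac{3\alpha n}{\epsilon_k}=:U_k.$$
Also $t_{k+1}-t_k\ge\rho u_k/2\ge4U_k/\epsilon_k$. Lemma 1 gives $\mathcal L(T)\ge JDn/8$ in the original instance, a contradiction. ∎

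## 4 Policy Design

### The ScoutPrune Algorithm

To match Theorem 1, a policy must improve its precision by a power of $\ln T$ within a constant number of laps. Enlarging the batches by that factor would overplay the suboptimal arms. We instead maintain an accurate lower estimate of $\mu^*$, called the *floor*, and leave an arm as soon as a sequential test places it below the floor. The floor comes from a short list of arms, which are found cheaply by sampling at low confidence.

Estimating a presumed best arm before testing the others is the idea of double explore-then-commit [5]. Keeping a small top fraction after a cheap round is used by Agarwal et al. [13]. The test is a betting test in the sense of [14]. Permanent pruning of arms was proposed in [1, Section 6].

**Notation.** Put $\lambda=\ln T$, $q=16\lambda^{1/10}$ and $Q=q^{10}$. Round $r$ uses the scales
$$g_r=2q^{1-r},\qquad w_r=\frac{g_r}{4q^2},\qquad\sigma_r=\frac{w_r}q,$$
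and the sample sizes
$$a_r=\Big\lceil\frac{2\ln Q}{\sigma_r^2}\Big\rceil,\qquad b_r=\Big\lceil\frac{\lambda+\ln Q}{w_r^2}\Big\rceil,\qquad h_r=\Big\lfloor\frac\lambda{qg_r^2}\Big\rfloor.$$
A *sample* of arm $i$ is a play along its self-loop. Rewards seen while moving along $\mathcal W$ are ignored. The *score* of a batch of samples of $i$ is its average minus $c(i,i)$.

Each arm also has a separate stream of *test samples* $Y_{i,1},Y_{i,2},\dots$, which is kept across rounds. Define the grid
$$\mathcal B=\{2q(1-1/q)^j:j=0,1,\dots\}\cap[1/(16T),\infty).$$
Its size is at most $1+q\ln(32qT)$, so $\ln|\mathcal B|=O(\ln q)$.

Arm $i$ *fails at floor $y$ after $k$ test samples* if, with $x=y+c(i,i)$, there are $k'\le k$ and $\beta\in\mathcal B$ such that
$$\beta(1-x)<1\quad\text{and}\quad\prod_{s\le k'}\big(1+\beta(x-Y_{i,s})\big)\ge|\mathcal B|T.\tag{5}$$
The first condition makes all factors positive. Failure is therefore preserved when $k$ or $y$ increases.

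**Algorithm 1: ScoutPrune.** Start with active set $A=V$ and floor $y=-\infty$. In round $r=1,2,\dots$, make the following three laps. On each lap, an arm is sampled at its first visit.

1. *Scouting.* Take $a_r$ fresh samples of every arm in $A$. Let $A'$ consist of the $\lceil|A|/Q\rceil$ arms with the highest scores.
2. *Benchmarking.* Take $b_r$ fresh samples of every arm in $A'$. Replace $y$ by the larger of $y$ and the best new score minus $w_r$.
3. *Testing.* For every $i\in A$, take test samples until $i$ fails at floor $y$ or has $h_r$ test samples in total. If it fails, remove it from $A$.

As soon as only one arm is active, follow $\mathcal W$ to it and stay there. Stop after $T$ plays.

### 4.1 Regret of ScoutPrune

**Theorem 2.** *On every IPA network bandit, for every covering walk $\mathcal W$ and every $T\ge3$, ScoutPrune satisfies*
$$\mathcal R(T)\le\mathcal L(T)\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{K_i}\ln T+O\Big(\frac{S\ln T+\Gamma\ln H}{\ln\ln T}\Big),$$
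*where $H=\min\{L,T\}$ if the best arm is unique, and $H=T$ otherwise.*

**Corollary 1.** *Suppose every edge of $G$ has a reverse edge and the best arm is unique. If $\mathcal W$ is a walk around a spanning tree, then*
$$\mathcal R(T)\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{K_i}\ln T+O\Big(\frac{S\ln T}{\ln\ln T}\Big).$$

**Corollary 2.** *There is a policy that is not given $T$ and has $\mathcal R(T)=O(S\ln T+\Gamma\ln L\,\ln\ln(4L))$ for all $T\ge3$, whenever the best arm is unique.*

For the proofs, fix a best arm $*$ and put $\Lambda=\lambda/\ln q=O(\ln T/\ln\ln T)$. Since $\lambda=(q/16)^{10}$, both $\lambda/q$ and $q^9\ln q$ are $O(\Lambda)$.

We use the following dual formula of Honda and Takemura [15].

**Lemma 2.** *Let $\Delta_i>0$, $x_i=\bar X_i+\Delta_i$ and $X\sim\nu_i$. Then*
$$K_i=\sup\{\mathbb E\ln(1+\beta(x_i-X)):\beta\ge0,\ \beta(1-x_i)<1\}.$$

Their formula treats $x_i<1$ and includes the endpoint $\beta=1/(1-x_i)$, which concavity lets us omit. For $x_i\ge1$, both sides are infinite.

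The next lemma shows that a slightly low floor costs little, uniformly over reward laws.

**Lemma 3.** *For $\Delta_i>0$, let $\tau_i$ be the number of test samples after which $i$ first fails at floor $\mu^*-\Delta_i/q^2$, truncated at $T$. Then*
$$\mathbb E\tau_i\le\lambda/K_i+O(\Lambda/\Delta_i^2).$$

**Proof.** Write $\Delta=\Delta_i$. If $\Delta<T^{-1/2}$, then $\tau_i\le\Delta^{-2}$ and we are done. Assume $\Delta\ge T^{-1/2}$.

Let $Z=x_i-X$, so that $Z\le2$ and $\mathbb EZ=\Delta$. The function $\phi(\beta)=\mathbb E\ln(1+\beta Z)$ is concave on $I=\{\beta\ge0:\beta(1-x_i)<1\}$. Put
$$\kappa=\min\{K_i,\ \Delta^2(\ln q)/8\}\ge\Delta^2/4.$$

*Step 1: some $\beta\in I$ with $\beta\le q\Delta$ has $\phi(\beta)\ge(1-1/q)\kappa$.* If $q\Delta\notin I$ or $\phi'(q\Delta)<0$, this follows from Lemma 2 and concavity.

Otherwise take $\beta=q\Delta$. For $0<s\le\beta$,
$$\Delta-\phi'(s)=\mathbb E\frac{Z^2}{Z+1/s}\le\frac{2+1/\beta}{2+1/s}\,\mathbb E\frac{Z^2}{Z+1/\beta}\le\frac{2+1/\beta}{2+1/s}\,\Delta.$$
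The first inequality uses $Z\le2$, and the second uses $\phi'(\beta)\ge0$. Thus $\phi'(s)\ge\Delta(1-s/\beta)/(1+2s)\ge0$. Integrating over $[0,\beta/2]$ and using $\Delta\le2$ gives
$$\phi(\beta)\ge\frac\Delta4\ln(1+q\Delta)\ge\frac{\Delta^2}8\ln(1+2q)\ge\kappa.$$

*Step 2: lowering the floor and rounding to the grid.* Let $\delta=\Delta/q^2$ and $\beta_1=\beta/(1+\beta\delta)$. For every real $z$,
$$1+\beta_1(z-\delta)=\frac{1+\beta z}{1+\beta\delta}.$$
Taking $z=x_i-1$ shows that every number in $[0,\beta_1]$ satisfies the first condition of (5) at $x=x_i-\delta$. With $\psi(s)=\mathbb E\ln(1+s(Z-\delta))$, the identity also gives
$$\psi(\beta_1)\ge\phi(\beta)-\beta\delta\ge(1-1/q)\kappa-\Delta^2/q\ge(1-5/q)\kappa\ge\Delta^2/8.$$
Since $\psi(\beta_1)\le\beta_1\Delta$, we have $1/(8T)\le\Delta/8\le\beta_1\le2q$. So $\mathcal B$ contains some $\beta_2\in[(1-1/q)\beta_1,\beta_1]$. By concavity and $\psi(0)=0$, we get $\psi(\beta_2)\ge(1-6/q)\kappa$.

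*Step 3: the stopping time.* With $\beta=\beta_2$ and $x=x_i-\delta$, the logarithm of the product in (5) is a random walk with drift $\psi(\beta_2)$. Its increments are bounded and at most $\ln(1+4q)$. Wald's identity gives
$$\mathbb E\tau_i\le\frac{\lambda+O(\ln q)}{(1-6/q)\kappa}\le\frac\lambda\kappa+O\Big(\frac{\lambda/q+\ln q}{\Delta^2}\Big).$$
Finally, $1/\kappa\le1/K_i+8/(\Delta^2\ln q)$. ∎

For the analysis, imagine that the first two laps of any round that has begun are completed, even past time $T$. Call round $r$ *successful* if $y\ge\mu^*-g_r/q^2$ after its second lap.

**Lemma 4.** *Condition on the history at the start of round $r$, and suppose $*\in A$. The round is successful with probability at least $1-3/Q$, and*
$$\mathbb E\sum_{j\in A'}\Delta_j\le\sum_{i\in A}\Delta_i\Big(\frac{11}Q+\mathbf 1\{\Delta_i\le4\sigma_r\}\Big).$$

**Proof.** Call an arm $i$ *accurate* if its scouting score is within $\sigma_r$ of $\mu_i$. By Hoeffding's inequality, each arm is inaccurate with probability at most $Q^{-2}$. Let $\mathcal E$ be the event that $*$ is accurate and fewer than $|A|/Q$ arms are inaccurate. Markov's inequality gives $\mathbb P(\mathcal E^c)\le2/Q$.

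On $\mathcal E$, the set $A'$ contains an accurate arm. Either $*\in A'$, or this accurate arm scored at least as high as $*$. In both cases $A'$ contains an arm with gap at most $2\sigma_r$. With probability at least $1-(TQ)^{-2}$, its benchmark score is at most $w_r$ too low. Then
$$y\ge\mu^*-2\sigma_r-2w_r\ge\mu^*-g_r/q^2,$$
which proves the first claim.

For the second claim, let $\Sigma=\sum_{i\in A}\Delta_i$. The event $\mathcal E^c$ and the inaccurate arms together contribute at most $3\Sigma/Q$ to the expectation. Arms with gap at most $4\sigma_r$ are covered by the indicator.

It remains to bound, on $\mathcal E$, the accurate arms of $A'$ with gap above $4\sigma_r$. Suppose there are some, and let $\gamma$ be their largest gap. They scored below $*$, so $*\in A'$ too. Hence $|A'|\ge2$, which forces $|A|>Q$ and $|A'|\le2|A|/Q$.

At least $(1-3/Q)|A|\ge|A|/2$ arms are accurate and outside $A'$. Each has gap at least $\gamma-2\sigma_r\ge\gamma/2$. So $\Sigma\ge|A|\gamma/4$, and the remaining contribution is at most $|A'|\gamma\le8\Sigma/Q$. ∎

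**Proof of Theorem 2.**

*The best arm is rarely removed.* At most $T$ benchmark batches begin by time $T$. Each overestimates by more than its $w_r$ with conditional probability at most $T^{-2}$. So the floor exceeds $\mu^*$ by time $T$ with probability at most $1/T$.

At floor $\mu^*$, each admissible product in (5) for arm $*$ is a nonnegative martingale with mean one. By Ville's inequality and a union bound over $\mathcal B$, arm $*$ ever fails at that floor with probability at most $1/T$. Thus $*$ is removed with probability at most $2/T$.

Every play of ScoutPrune loses at most $\Gamma$. At an additive cost of $2\Gamma$, we may therefore analyze the modified process in which $*$ is never removed. Lemma 4 applies to every round of this process.

*The lifetime of an arm.* Fix $i$ with $\Delta_i>0$. Let $r_i$ be the least $r\ge1$ with $g_r\le\Delta_i$, so that $g_{r_i}>\Delta_i/q$. Let $\bar r_i$ be the least $r\ge r_i$ such that round $r$ is successful or never begins. Lemma 4 gives $\mathbb P(\bar r_i\ge r_i+j)\le(3/Q)^j$. Hence
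$$\mathbb E\,g_{\bar r_i}^{-2}\le g_{r_i}^{-2}\sum_{j\ge0}\Big(\frac{3q^2}Q\Big)^j\le\frac{2q^2}{\Delta_i^2}.\tag{6}$$
From round $\bar r_i$ on, every test uses a floor of at least $\mu^*-\Delta_i/q^2$.

Let $B_i$ be the sum of $g_r^{-2}$ over the rounds that begin with $i$ active. If such a round has $r>\bar r_i$, then $i$ survived round $r-1$ with $h_{r-1}<T$ test samples. So
$$\tau_i\ge h_{r-1}+1>\frac{\lambda}{q^3g_r^2}.$$
Summing the geometric series gives $B_i\le2g_{\bar r_i}^{-2}+2q^3\tau_i/\lambda$. By (6) and Lemma 3,
$$\mathbb EB_i=O(q^3/\Delta_i^2).\tag{7}$$

*The loss from samples.* A sample of arm $i$ loses $\Delta_i$. We treat the three kinds of samples in turn.

By time $T$, arm $i$ has at most $\max\{h_{\bar r_i-1},\tau_i\}$ test samples. By (6), $\mathbb Eh_{\bar r_i-1}\le2\lambda/(q\Delta_i^2)$. With Lemma 3, the expected loss from testing is at most
$$\lambda\sum_{i:\Delta_i>0}\Delta_i/K_i+O(\Lambda S).$$

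Since $a_r=O(q^6\ln q/g_r^2)$, bound (7) shows that the expected loss from scouting is $O(Sq^9\ln q)=O(\Lambda S)$.

For benchmarking, we have $b_r=O(\lambda q^4/g_r^2)=O(\lambda/(q^2\sigma_r^2))$. By Lemma 4, the expected loss is at most
$$\sum_{i:\Delta_i>0}\Delta_i\Big(O\Big(\frac{\lambda q^4}Q\Big)\mathbb EB_i+\sum_{r:\,4\sigma_r\ge\Delta_i}b_r\Big)=O\Big(q^7S+\frac{\lambda S}{q^2}\Big)=O(\Lambda S).$$

In the modified process the final stay is at $*$, so it loses nothing.

*The loss from laps.* Each round uses at most three laps, and the final journey uses at most one. If a round $r\ge2$ begins, then $T>a_{r-1}\ge q^r$. So at most $1+\Lambda=O(\Lambda)$ rounds begin. This proves the theorem with $H=T$.

Now suppose the best arm is unique. At most $1+\ln(4L)/\ln q$ rounds have $1/g_r<2L$. Every other round has $\Gamma\le1/g_r$ and begins with a suboptimal arm active. Charge the three laps of that round to such an arm.

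The total charge to arm $i$ is at most $6\sqrt{B_i}$, again by a geometric sum. By (7) and Jensen's inequality, its expectation is $O(q^{3/2}/\Delta_i)$. The expected loss from laps, together with the earlier $2\Gamma$, is therefore
$$O\big(\Gamma+\Gamma\ln L/\ln q+\Lambda S\big).$$
If $L\ge q$, the second term absorbs the first. If $L<q$, then $\Gamma\le2q\le4qS$, and the third term absorbs it. Since $\ln q\ge\frac1{10}\ln\ln T$, the theorem also holds with $H=L$. ∎

**Proof of the corollaries.** In Corollary 1 we have $L=2(N-1)$ and $S\ge(N-1)/2$. So $\Gamma\ln H\le8S\ln T$.

For Corollary 2, run ScoutPrune afresh with horizons $2^{2^j}$ for $j=1,2,\dots$. By Theorem 2, run $j$ loses $O(2^jS+\Gamma\ln L/j)$. When $2^j\ge L^2$, the first term absorbs the second, because $\Gamma\le2L$ and $S\ge1/2$. The last run has $2^j=O(\ln T)$. Summing over $j$ gives the claim. ∎

**Comments.** The multiplier of $\Gamma$ in (3) decreases with $T$. A longer horizon brings a larger statistical budget, and a vanishing share of that budget pays for more scouting per lap. Once two close arms remain active at a fine enough scale, the same budget pays for the laps themselves. Tied arms contribute nothing to $S$, so this last saving is unavailable with ties.

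## 5 Play Without IPA

Now let $G$ be any strongly connected network with costs in $[0,1]$, with or without self-loops. The oracle may then repeat a long cycle [1, Section 4.2], and (2) does not apply.

For a simple cycle $C$, let $\mu(C)$ be its expected net reward per step. Redefine $\mu^*=\max_C\mu(C)$, and define $\ell$ and $\Gamma$ from $\mu^*$ as before. Edge losses now lie in $[-2,2]$, and closed walks have nonnegative loss. Any walk can be closed by a simple path, so its loss is at least $-2N$. In particular, $\mathcal R(T)\le\mathcal L(T)+2N$.

Call $d\in(0,2]^V$ a *gap vector* if $\sum_{j\in C}d_j\le\ell(C)$ for every simple cycle $C$ with positive loss $\ell(C)$. Put
$$S^*=\inf_d\sum_j\frac1{d_j}\ge\frac N2.$$
A constant vector shows that $S^*\le N/\Delta$, where $\Delta$ is the smallest positive value of $\mu^*-\mu(C)$. Under IPA with a unique best arm, taking $d_*=\Delta_{\min}/2$ and $d_j=\Delta_j/2$ for $j\ne*$ shows that $S^*\le4S$.

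**Theorem 3.** *On every strongly connected network there is a policy that satisfies, for all reward laws,*
$$\mathcal R(T)=O(S^*\ln T+\Gamma\ln H),$$
*where $H=\min\{L,T\}$ if the optimal simple cycle is unique, and $H=T$ otherwise.*

The policy is phased elimination over cycles. The analysis uses the clipping idea of Simchowitz and Jamieson [16].

**Proof.** If $N>T$, then $\mathcal R(T)\le2T\le4S^*$ for any policy. Assume $N\le T$.

Let $n_j$ count all plays of $j$ so far, and put $e_j=\sqrt{2\ln T/n_j}$. For a simple cycle $C$, let $e(C)$ be the average of $e_j$ over its nodes. Let $\hat\mu(C)$ be the estimate of $\mu(C)$ from the empirical means.

The policy makes one lap and declares all simple cycles active. In round $r=1,2,\dots$ it makes another lap. At each node $v$ on this lap, while some active cycle through $v$ has $e(C)>2^{-r}$, it makes a *detour* once around such a cycle. After the lap, it removes every cycle whose estimate is more than $2^{1-r}$ below the best active estimate. When one cycle remains, it follows $\mathcal W$ to that cycle and repeats it.

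By Hoeffding's inequality, with probability at least $1-2/T^2$ every empirical mean stays within $e_j$ of $\bar X_j$. The complementary event contributes $O(1)$ to the loss, so we work on this event.

After round $r$, every active cycle has $e(C)\le2^{-r}$. So optimal cycles are never removed, and every cycle active in round $r$ has $\mu^*-\mu(C)\le2^{3-r}$. At the start of a detour we therefore have $\ell(C)\le8\sum_{j\in C}e_j$. If $\ell(C)>0$, then for any gap vector $d$,
$$\ell(C)=2\ell(C)-\ell(C)\le\sum_{j\in C}(16e_j-d_j)^+.$$
Each detour increases $n_j$ for all of its nodes. The total loss of completed detours is thus at most
$$\sum_j\int_0^\infty\Big(16\sqrt{2\ln T/u}-d_j\Big)^+du=512\ln T\sum_j\frac1{d_j}.$$
Taking the infimum over $d$ bounds it by $512S^*\ln T$.

A completed lap loses $\Gamma$. There is at most one unfinished lap, which loses at most $\Gamma+2N$. There is at most one unfinished cycle, which loses at most $2N$. Repetitions of the last remaining cycle lose nothing.

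It remains to count rounds. If a round $r\ge2$ begins, some $n_j$ is at least $4^{r-1}$, so $r=O(\ln T)$.

If the optimal cycle is unique and round $r$ begins, then some suboptimal cycle is still active. Every gap vector therefore has an entry at most $2^{3-r}$, which gives $2^r\le8S^*$. Using $\log_2u\le u$ and $\Gamma\le2L$, we obtain
$$\Gamma r\le\Gamma\log_2(16L)+\Gamma\,\frac{S^*}{2L}\le\Gamma\log_2(16L)+S^*.$$
Since $N\le2S^*$, the theorem follows. ∎

**Comments.** This policy enumerates simple cycles, so it is not computationally efficient in general. Its network multiplier is a factor $\ln\ln T$ above the lower bounds of Theorem 1. We leave that gap open for networks without IPA.
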